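# Whole Passengers in Transit Equilibrium with Priority: A Tight Logarithmic Capacity Margin for Fixed Costs and Bounded Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit-priority model of schedule-based transit assignment describes the realized experience of individual passengers, yet its equilibria divide passengers into fractions. We ask how much tolerance in vehicle capacity is needed to keep passengers whole. We assume integer demands and capacities, flow-independent costs, and an uncapacitated fallback route for every class. Suppose each line has at most $n$ stops and each route has at most $k$ rides. We show that any solution of the arc-level complementarity problem of Feng et al. (2026) can be rounded to an integral solution, with the same anxiety costs, after changing the capacity of each riding arc by at most $(4k-1)\lceil\log_2 n\rceil$. Alternatively, capacities can be left unchanged if passengers ignore cheaper routes whose available capacity is at most twice this number. The bound does not depend on the demand or on the number of lines, runs, or classes. We then prove that the logarithm is necessary in the worst case, even with two capacitated buses, no transfers, and travel time as the only cost. For every fixed $k$, the required margin is therefore $\Theta(\log n)$.

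## 1 Introduction

When a crowded bus reaches a stop, one passenger takes the last place and the next is left behind. The implicit-priority framework of Nguyen et al. (2001) is designed to tell these two people apart. Feng et al. (2026) recently refined it and formulated it as a nonlinear complementarity problem (NCP). Their main argument for the framework is that each passenger responds to her own realized cost, whereas explicit loading models average costs over a group.

The flows in this framework are nevertheless continuous. In one scenario of Feng et al.'s Hong Kong study, 93.39 students take the bus. It is natural to ask whether actual passengers, each taking one route, can realize such an equilibrium, and if not, how close they can come.

### 1.1 Challenges

Rounding is delicate under hard capacities. A seat freed by rounding attracts someone who was denied boarding. She frees a seat on another vehicle and may displace passengers farther along her new route. Moreover, one riding arc can carry very many fractional route flows, whose rounding errors add up.

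To our knowledge, the size of this effect has not been studied. The equilibria of Nguyen et al. (2001), Harks et al. (2024), and Feng et al. (2026) are nonatomic. Scheffler et al. (2018) treat indivisible players with edge priorities, but not in a timetable model.

The closest results concern near-feasible stable matchings. Nguyen and Vohra (2018) round a fractional stable solution and adjust capacities to fit it. Csáji (2025) shows that an adjustment of $\ell-1$ suffices for hyperedges of size $\ell$, and that $K-1$ suffices for stable flows with $K$ commodities. In transit, the analogous parameters are the number of riding arcs on a route and the number of passenger classes. Bounds of this kind are thus linear in line length or in the number of classes.

Lower bounds pose a different difficulty. Discrepancy theory provides fractional solutions that cannot be rounded accurately (Newman and Nikolov, 2011; Newman et al., 2012). An approximate integral equilibrium, however, need not be a rounding of any continuous equilibrium. It may use other routes or leave some passengers off the vehicles.

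### 1.2 Our contributions

We call a feasible flow an equilibrium with *margin* $\Delta$ if no passenger has a cheaper route with available capacity above $\Delta$. Consider networks with integer demands and capacities, flow-independent costs, uncapacitated fallback routes, at most $n$ stops per line, and at most $k$ rides per route. Let $\Delta^*(k,n)$ be the least integer margin that whole passengers can achieve in all of them. We prove that

$$\frac{\log_2 n-20}{40}\;<\;\Delta^*(k,n)\;\le\;(8k-2)\lceil\log_2 n\rceil \qquad (k\ge1,\ n\ge2). \tag{1}$$

The upper bound uses iterated rounding in the tradition of Beck and Fiala (1981) and Bohus (1990). Bohus's logarithmic bound for permutations depends on the number of items rounded. By merging load constraints along each run with the standard union-by-size rule, we obtain a logarithm of the line length alone.

The lower bound applies to every integral flow. We construct two buses on which denied passengers form a feedback loop that forces any equilibrium with margin $\Delta$ to balance the three permutations of Newman and Nikolov (2011). Such balance is impossible. The construction needs no transfers.

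We also identify two settings in which no margin is needed, and show that resizing entire vehicles cannot replace the margin.

### 1.3 Organization

Section 2 presents the model and a small example. Section 3 establishes the positive results, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Feng et al.'s Model

### 2.1 Problem setting

**Event–activity graph.** Each line has at most $n\ge2$ stops and is served by scheduled runs. A run is a chain of *riding arcs* between consecutive stops and *dwelling arcs* at stops. Riding arcs take positive time, so the graph is acyclic. An *access arc* selects a starting time at an origin. *Boarding* and *transfer arcs* lead to vehicle departure events, and *egress arcs* lead to destinations.

**Routes and flows.** A class $b$ has an OD pair, a demand $d_b$, and a set $\mathcal R_b$ of paths for that pair, called routes. Routes of different classes are treated as distinct. A *ride* is the part of a route between getting on a vehicle and next getting off. Each route has at most $k$ rides, that is, at most $k-1$ transfers.

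Route $r$ has cost $c_r$ and flow $f_r$, and $x_A$ is the resulting flow on arc $A$. A flow $f\ge0$ is *feasible* if it meets all demands and $x_A\le u_A$ on every riding arc, where $u_A$ is the capacity. It is *integral* if every $f_r$ is an integer.

Unless stated otherwise, we impose the following assumptions.

**Assumption 1.** Demands and finite capacities are nonnegative integers. Every class has a *fallback route* whose riding arcs have infinite capacity.

**Assumption 2.** Route costs are positive and do not depend on flows.

The fallback represents walking or another uncongested mode. Costs may include travel time, fares, and schedule penalties, and need not be additive. Crowding is treated in Remark 1.

### 2.2 User equilibrium with implicit priority

Boarding, dwelling, and transfer arcs are called *priority arcs*. Those entering one departure event are totally ordered by $\prec$. The dwelling arc comes first, and the others follow in order of arrival at the stop. The *available capacity* of a priority arc $A$ is

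$$q_A=u_{\mathrm{riding}(A)}-\sum_{A'\preceq A}x_{A'},$$

where $\mathrm{riding}(A)$ is the riding arc leaving that event. Let $Q^{r'}$ be the minimum of $q_A$ over the priority arcs of route $r'$. Let $Q^{r',r}$ be the minimum over those that are not on $r$, with $\min\emptyset=\infty$.

**Definition 1 (Equilibrium with a margin).** A feasible flow is a *$\Delta$-UEIP* if $Q^{r'}\le\Delta$ whenever $r,r'$ belong to one class, $f_r>0$, and $c_{r'}<c_r$. It is a *$\Delta$-R-UEIP* if $Q^{r',r}\le\Delta$ for all such pairs.

For $\Delta=0$, these are the user equilibrium with implicit priority (UEIP) of Nguyen et al. and the refined equilibrium (R-UEIP) of Feng et al. Every $\Delta$-R-UEIP is a $\Delta$-UEIP. We prove the upper bound for the stronger notion and the lower bound for the weaker one, so (1) holds for both.

Feng et al. attach an *anxiety cost* $v_A$ to each priority arc. With generalized costs $\tilde c_r=c_r+\sum_{A\in r}v_A$, their arc-level NCP can be written as

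$$\begin{aligned}
&f\ge0,\quad \textstyle\sum_{r\in\mathcal R_b}f_r=d_b &&\text{for all } b,\\
&f_r>0\ \Rightarrow\ \tilde c_r=\textstyle\min_{r'\in\mathcal R_b}\tilde c_{r'} &&\text{for all } b \text{ and } r\in\mathcal R_b,\\
&0\le v_A\perp q_A\ge0 &&\text{for all priority arcs } A.
\end{aligned}\tag{2}$$

As they show, a solution of (2) is an R-UEIP. Indeed, if $r$ is used and $r'$ is cheaper, then some arc of $r'$ that is not on $r$ has $v_A>0$, and hence $q_A=0$. We need the following version of their existence result.

**Proposition 1.** *Under Assumption 1, NCP (2) has a solution, even if costs depend continuously on flows.*

*Proof.* See Appendix A. ∎

### 2.3 Illustrative example

We first describe a family of networks that is used again in Section 4.

**Two-bus networks.** There are two buses, each making one run, and an uncapacitated fallback line with two stops. No two lines share a stop, and each line calls at its $p$-th stop at time $p$. Starting times are nonnegative integers.

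Each class has its own origin and destination. It has a *first ride* on one bus, possibly a *second ride* on the other bus, and the fallback ride. It can walk only to the boarding stops, and from the alighting stops, of these rides.

Each ride is *late* unless declared *early*. The walk to a boarding stop $p$ takes $p$ time units for a late ride and $p-1$ for an early ride. A late ride therefore requires starting at time 0. An early ride allows starting at time 0 or 1, and starting at 0 gives priority over late passengers. Ties in priority are broken in any fixed way.

Egress walks are chosen so that the first ride, second ride, and fallback reach the destination at times $n+2$, $n+4$, and $n+6$. The cost is door-to-door travel time, so the three options are strictly ranked in this order. There are no other paths and no transfers.

Every $\Delta$-UEIP of such a network obeys the following rule.

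> **(R)** If a passenger takes an option ranked below some ride of her class, then that ride, started at time 0, has a boarding or dwelling arc with $q_A\le\Delta$.

We build each bus by concatenating disjoint groups of consecutive stops, called *sections*. Every ride lies within one section.

**Proposition 2.** *For every integer $d\ge3$, there is a two-bus network with at most eight stops per bus that has no integral UEIP for any bus capacities $U_1,U_2$ strictly between $d+1$ and $2d$.*

*Proof.* Take a three-stop section of bus 1, a four-stop section of bus 2, and the following classes, where $d'\in\{d,d+1\}$.

| Class | Demand | First ride | Second ride |
|---|---|---|---|
| $\alpha$ | $d$ | bus 1, stops 2→3 | bus 2, stops 1→3 |
| $\beta$ | $2d$ | bus 2, stops 2→4 | none |
| $\gamma$ | $d'$ | bus 2, stops 3→4 | bus 1, stops 1→3 |

Consider a UEIP. The priority arcs of each second ride are used by one class only and cannot be full. By (R), classes $\alpha$ and $\gamma$ avoid the fallback.

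Let $a$ be the flow of $\alpha$ on bus 2. Class $\beta$ cannot all board, so by (R) exactly $U_2-a$ of its passengers do. This leaves $a\le d'$ places at stop 3, and class $\gamma$ takes them all. The last riding arc of the section on bus 1 then carries $(d-a)+(d'-a)$ passengers.

Since $U_1<2d$, we have $a>0$, so this arc is full by (R). Hence $a=(d+d'-U_1)/2$. Now place two copies of the construction on the same buses, one with $d'=d$ and one with $d'=d+1$. Their values of $a$ differ by $1/2$. ∎

With $d=81$, for instance, no choice of capacities from 83 to 161 gives an integral UEIP. Small adjustments must therefore be allowed to vary along a run.

## 3 Equilibrium with Whole Passengers

Section 3.1 identifies cases that need no margin. Section 3.2 develops the rounding algorithm, and Section 3.3 applies it to general networks.

### 3.1 Exact equilibria

The following lemma adapts the capacity rule used for near-feasible matchings (Nguyen and Vohra, 2018; Csáji, 2025).

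**Lemma 1.** *Let $(f,v)$ solve (2). Let $\hat f\ge0$ meet all demands, use only routes of minimum generalized cost, and use only arcs used by $f$. For each riding arc, set*

$$\hat u_A=\begin{cases}\hat x_A&\text{if } x_A=u_A,\\ \max\{u_A,\hat x_A\}&\text{otherwise.}\end{cases}$$

*Then $(\hat f,v)$ solves (2) with capacities $\hat u$.*

*Proof.* The first two conditions of (2) hold by hypothesis. Since $\hat x\le\hat u$ on riding arcs, all new available capacities $\hat q_A$ are nonnegative.

Suppose $v_A>0$. Then $q_A=0$, so under $f$ the arc $\mathrm{riding}(A)$ is full and all arcs behind $A$ in priority are empty. They remain empty under $\hat f$. Thus $\hat q_A=\hat u_{\mathrm{riding}(A)}-\hat x_{\mathrm{riding}(A)}=0$. ∎

**Proposition 3.** *Under Assumptions 1 and 2, NCP (2) has a solution with integral flow in each of the following cases.*

*(i) All classes share a destination, all OD paths are routes, and route costs are sums of arc costs that depend on the class only on access arcs.*

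*(ii) Capacity is constant along each run, the stops can be numbered so that every line visits them in increasing order, and the non-fallback routes of each class are single rides that all board at one stop.*

*Proof.* **Case (i).** Take a solution $(f,v)$, and give each class its own copy of its origin node and access arcs. Then $x$ is a single-sink flow with integer supplies. Under generalized arc costs, every used arc begins a shortest path from its tail to the sink.

By network flow integrality, there is an integral flow $\hat x$ with the same supplies and $\lfloor x\rfloor\le\hat x\le\lceil x\rceil$. It decomposes into integral flows on paths, all of which are shortest. Full arcs stay full and no capacity is exceeded, so Lemma 1 applies with $\hat u=u$.

**Case (ii).** Process the stops in increasing order. At stop $s$, the classes already assigned leave a nonnegative integer number of free places on each departing run. Apply Proposition 1 to the classes boarding at $s$, using these numbers as the capacities at $s$ and making all other capacities infinite.

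The solution is a transportation plan from classes to departure events and fallbacks. It can be rounded, preserving demands, so that each route flow and each event total moves to its floor or ceiling. By Lemma 1, the rounded plan solves the same one-stop problem.

Keep its anxiety costs on the boarding arcs at $s$, and put $v=0$ on dwelling and transfer arcs. Later stops do not change the available capacities at $s$, so the combined flow solves (2). ∎

Case (i) covers the Hong Kong study without its crowding term. Case (ii) covers a single line with departure-time choice, no transfers, and one access stop per origin.

### 3.2 Rounding algorithm

Put $D=(4k-1)\lceil\log_2 n\rceil$.

**Lemma 2.** *Let $f\ge0$ meet all demands. There is an integral $\hat f$ that meets all demands, satisfies $\lfloor f\rfloor\le\hat f\le\lceil f\rceil$, and has $|\hat x_A-x_A|\le D$ on every riding arc.*

*Proof.* Arrange the riding arcs of each run in order around a cycle, closed by one dummy arc that no route uses. Call all these arcs *checkpoints*. A ride occupies consecutive checkpoints and has two *ends*, each lying between two neighboring checkpoints.

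We maintain a flow $g$, initially $f$, and a rooted forest on the checkpoints, initially without edges. Its roots are called *active*. A route is *floating* if $g_r$ is not an integer. Let $F$ be the number of floating routes and $K$ the number of active non-dummy checkpoints. While $F>0$, perform the applicable step below.

**Move, if $F>2K$.** Seek a nonzero change of the floating variables that preserves every class total and every load at an active checkpoint. Demands are integers, so a class with a floating route has at least two. There are thus at most $F/2+K<F$ nontrivial homogeneous equations, and such a change exists. Move $g$ in this direction until a floating variable first reaches an integer.

**Merge, if $F\le2K$.** Consider the runs that have an active non-dummy checkpoint. Dummies always remain active, so the active checkpoints cut these cycles into more than $K$ gaps in total. The rides of floating routes have at most $2kF\le4kK$ ends. Some gap therefore contains at most $4k-1$ of these ends.

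Let $p\ne p'$ be the active checkpoints bounding this gap, and make one a child of the other. If one is the dummy, it becomes the parent. Otherwise the root of the larger tree becomes the parent, with ties broken arbitrarily.

**Termination.** Each step reduces $F$ or $K$, and neither ever increases. The process ends with an integral $\hat f$ between $\lfloor f\rfloor$ and $\lceil f\rceil$.

**Error along an edge.** Let $e_p=\hat x_p-x_p$. The load at a checkpoint does not change while it is active, so $e_p=0$ at every final root. When $p$ and $p'$ are merged, both still have their original loads.

Afterwards, the difference of their loads changes only through routes that were floating at the merge and contain exactly one of $p,p'$. Each such route has a ride end in the chosen gap, and its flow changes by less than one. Hence $|e_p-e_{p'}|\le4k-1$.

**Depth of the forest.** Whenever the depth of a checkpoint increases, either its tree at least doubles in size or the tree is attached to the dummy. After the latter event, the depth never changes. A tree without the dummy has at most $n-1$ nodes. Every depth is therefore at most $\lfloor\log_2(n-1)\rfloor+1=\lceil\log_2 n\rceil$. Summing the errors along the path to the root gives $|e_p|\le D$. ∎

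The number of steps is at most the number of used routes plus the number of riding arcs, and each step solves at most one linear system. Only the routes used by $f$ need to have at most $k$ rides.

### 3.3 Existence with a logarithmic margin

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, lines have at most $n$ stops, and routes have at most $k$ rides.*

*(a) For every solution $(f,v)$ of (2), there are an integral $\hat f$ with $\lfloor f\rfloor\le\hat f\le\lceil f\rceil$ and capacities $\hat u$ for which $(\hat f,v)$ solves (2). Each finite capacity changes by an integer of absolute value at most $D$.*

*(b) With the original capacities, there is an integral $2D$-R-UEIP.*

*Proof.* **Part (a).** Round $f$ by Lemma 2. The result uses only routes used by $f$, so Lemma 1 applies. If $x_A=u_A$, then $|\hat u_A-u_A|=|\hat x_A-x_A|\le D$. For any other finite capacity, $u_A\le\hat u_A\le u_A+D$.

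**Part (b).** Solve (2) with capacities $\max\{u_A-D,0\}$, using Proposition 1, and apply part (a). If $D<u_A<\infty$, then $u_A-2D\le\hat u_A\le u_A$. If $u_A\le D$, the arc is empty before and after rounding, so $\hat u_A=0$ and the same inequalities hold.

Thus $\hat f$ is feasible for $u$ and is an R-UEIP for $\hat u$. Restoring the capacities from $\hat u$ to $u$ raises each finite available capacity by at most $2D$. ∎

For example, lines with 16 stops and routes with one transfer give $D=28$, however large the network. This is about 1.1% of the 2504-passenger train in Feng et al.'s study.

**Remark 1 (Crowding).** Feng et al. add a cost $\eta_2\max\{0,x_A/u_A-\rho\}$ on riding and dwelling arcs. Evaluate this term at the original capacities, assumed to be at least $u_{\min}>0$. In Lemma 2, include the dwelling arcs at intermediate stops as checkpoints. The same proof bounds all their errors by $D'=(4k-1)\lceil\log_2(2n-2)\rceil$.

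Theorem 1 then holds with $D'$ when costs are frozen at the continuous solution. If a route has at most $m$ riding and dwelling arcs, its true cost differs from the frozen one by at most $\varepsilon=\eta_2mD'/u_{\min}$. The equilibrium conditions of Definition 1 therefore hold for all switches that save more than $2\varepsilon$.

## 4 Necessity of a Logarithmic Margin

One might expect a constant margin to suffice when nobody transfers. This section shows otherwise.

**Theorem 2.** *For every integer $\Delta\ge0$, there is a two-bus network with at most $2^{40\Delta+20}$ stops per bus that has no integral $\Delta$-UEIP. It satisfies Assumptions 1 and 2, has no transfers, and both buses have the same capacity $U$.*

Section 4.1 states the combinatorial obstruction, Section 4.2 builds the network, and Section 4.3 completes the proof.

### 4.1 Three orders that cannot be balanced

Let $I=\{0,1,2\}^h$. For $p=0,1,2$, let $\pi_p$ be the lexicographic order on $I$ in which digits are ranked $p,\ p+1,\ p+2$ modulo 3. For $\chi:I\to\mathbb Z$ and $P\subseteq I$, write $\chi(P)=\sum_{i\in P}\chi_i$. Define

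$$M=\sum_{p=0}^{2}\max\{\chi(P):P\text{ is a prefix of }\pi_p\},$$

where the empty and full prefixes are allowed.

**Lemma 3.** *If every $\chi_i$ is odd and $t=\chi(I)$, then $2M\ge2h+4+3t-|t|$.*

The orders and the inequality are due to Newman and Nikolov (2011), who state it for values $\pm1$. Franks (2018) also works with arbitrary odd values. Appendix B gives the induction in the form needed here.

### 4.2 Network construction

Set

$$S=2\Delta+1,\quad h=4S-1,\quad N=3^h,\quad G=5N^2S,\quad W=GNS,\quad U=2NW.$$

Let $\mathcal P^+$ list the $2N$ nonempty prefixes of $\pi_0$ and $\pi_1$, with repetitions. Let $\mathcal P^-$ list the $N$ nonempty suffixes of $\pi_2$. We treat all $3N$ entries as distinct, and put $\sigma_P=\pm1$ for $P\in\mathcal P^\pm$.

Each $i\in I$ will be a class of odd size that splits between the buses. If the classes in a set $P$ lean too far toward one bus, they displace other passengers. This displacement is passed on to the stops where those classes board bus 1, and pushes them the other way.

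As we describe each component, we record its behavior in an arbitrary integral $\Delta$-UEIP of the finished network.

**Probes.** A *probe with threshold* $\theta$ is a class of demand $U-\theta$ whose first ride covers one riding arc and boards at a stop where no other class boards. Its *overflow* $y$ is the number of its passengers who do not take this ride. If $L$ other passengers are on that riding arc, then

$$\max\{0,L-\theta\}\le y\le\max\{0,L-\theta+\Delta\}. \tag{3}$$

Indeed, the ride's only priority arc has available capacity $y+\theta-L$. This is nonnegative by feasibility, and it is at most $\Delta$ when $y>0$, by (R).

**Core sections.** Each $i\in I$ is a *core class* of demand $S$.

- Their first rides lie in one section of bus 1. The classes board in the order $\pi_0$ and then alight in the reverse of $\pi_1$, with a separate stop for each boarding and each alighting.
- Their second rides lie in one section of bus 2. The classes board at separate stops in the reverse of $\pi_2$, and all alight at one final stop.

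For each $P\in\mathcal P^+$, there is a place on bus 1 covered by the core rides of exactly the classes in $P$. The same holds on bus 2 for each $P\in\mathcal P^-$. Insert $G$ new stops at that place. Each is the boarding stop of a probe with threshold $\lceil|P|S/2\rceil+\Delta$. Call these probes the *sensors* of $P$.

All other rides that we place in the core sections cover one riding arc and lie on bus 1. Dwelling arcs in both core sections therefore carry only core passengers. On bus 2, every priority arc of a core ride has available capacity at least $U-NS>\Delta$. By (R), no core passenger takes the fallback.

Let $z_i$ passengers of class $i$ take bus 1, so that $S-z_i$ take bus 2. Then

$$\chi_i=2z_i-S$$

is odd, and $|\chi_i|\le S$. Each sensor of $P$ sees the load $L=(|P|S+\sigma_P\chi(P))/2$. Let $Y_P$ be the total overflow of these sensors. By (3) and integrality, $0\le Y_P\le W$ and

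$$Y_P>0\ \Rightarrow\ \sigma_P\chi(P)>0,\qquad\quad \sigma_P\chi(P)>S\ \Rightarrow\ Y_P\ge G. \tag{4}$$

For the second implication, note that $\sigma_P\chi(P)\ge2\Delta+2$ puts $L$ strictly above the threshold.

**Inverter sections.** For each $P\in\mathcal P^-$, add a four-stop section to bus 1 containing:

- the second rides of the sensors of $P$, from stop 1 to stop 3;
- the only bus ride of a *filler* class of demand $U$, from stop 2 to stop 4;
- the first ride of a probe with threshold $U-W$, from stop 3 to stop 4.

The priority arcs of the sensors' second rides have available capacity at least $U-W>\Delta$. By (R), all $Y_P$ overflow passengers take these rides.

If $R$ fillers board, their route has available capacity $U-Y_P-R\ge0$. This is at most $\Delta$ by (R) if $R<U$, and it is zero if $R=U$. The probe sees the load $R$. By (3), its overflow $Z_P$ satisfies

$$|Z_P-(W-Y_P)|\le\Delta.$$

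**Relay sections.** For each $P$, add a section with $|P|+2$ stops to bus 2. Its *input classes* are the sensors of $P$ if $P\in\mathcal P^+$, and the inverter probe of $P$ if $P\in\mathcal P^-$. In either case their first rides are on bus 1. Their second rides span the whole relay section.

Put $Z_P=Y_P$ for $P\in\mathcal P^+$, so that $Z_P\le W+\Delta$ is the total input overflow in both cases. Assign one interior stop to each $i\in P$, and let a probe $(P,i)$ with threshold 0 board there.

The priority arcs of the input rides have available capacity at least $U-Z_P>\Delta$, so all $Z_P$ passengers take them. By (3), probe $(P,i)$ has overflow $y_{P,i}\in[Z_P,Z_P+\Delta]$. Consequently,

$$|y_{P,i}-Y_P|\le2\Delta\quad(P\in\mathcal P^+),\qquad |y_{P,i}-(W-Y_P)|\le2\Delta\quad(P\in\mathcal P^-). \tag{5}$$

**Gates.** The *gate* of $i$ is the riding arc of bus 1 leaving the stop where core class $i$ boards. The second ride of each probe $(P,i)$ is an early ride covering just this arc.

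Let $m_i\le N$ be the number of sets in $\mathcal P^-$ that contain $i$. Add one more class, of demand $U-m_iW$, with the same early ride as its only bus ride. The number of passengers who take either this early ride or the fallback in its place is

$$C_i=U-m_iW+\sum_{P\ni i}y_{P,i}.$$

Define $w_i=\sum_{P\ni i}\sigma_PY_P$. By (5),

$$|C_i-U-w_i|\le6N\Delta<3NS. \tag{6}$$

This completes the network. Every class has at most one ride on each bus, as Section 2.3 requires.

### 4.3 Proof of Theorem 2

Suppose the network has an integral $\Delta$-UEIP.

**Step 1: the gates oppose imbalance.** Suppose $w_i\ge5NS$. Then $C_i>U$ by (6), so one of these $C_i$ passengers takes the fallback. By (R), the boarding arc of her early ride, started at time 0, has available capacity at most $\Delta$. This arc precedes the boarding arc of core class $i$. Feasibility gives $z_i\le\Delta$, and hence $\chi_i<0$.

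Suppose instead that $w_i\le-5NS$. Then $C_i<U-2NS$. Every priority arc on the first ride of class $i$ has available capacity at least $U-C_i-NS>NS>\Delta$. By (R), $z_i=S$, and hence $\chi_i>0$.

In both cases $\chi_iw_i<0$. In the remaining case, $|w_i|<5NS$ and $|\chi_i|\le S$. Summing over $i$ and exchanging the order of summation gives

$$\sum_P\sigma_P\chi(P)\,Y_P=\sum_{i\in I}\chi_iw_i\le5N^2S^2=GS. \tag{7}$$

**Step 2: every listed set is balanced.** By (4), each term on the left of (7) is nonnegative, and a set with $\sigma_P\chi(P)>S$ would contribute more than $GS$. Therefore

$$\sigma_P\chi(P)\le S\qquad\text{for all }P. \tag{8}$$

**Step 3: such balance is impossible.** The set $I$ occurs in both lists, so $t=\chi(I)$ satisfies $|t|\le S$. By (8), prefixes of $\pi_0$ and $\pi_1$ have value at most $S$. A prefix of $\pi_2$ is the complement of a suffix, so its value is at most $t+S$. Thus $M\le3S+t$, and Lemma 3 gives

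$$2h+4\le6S+|t|-t\le8S.$$

This contradicts $2h+4=8S+2$.

**Step 4: size of the network.** Bus 1 has $2NG+6N$ stops, and bus 2 has at most $NG+N+1+3N(N+2)$. Both numbers are at most $3NG=15N^3S$. Since $N=3^{8\Delta+3}$ and $S\le3^\Delta$,

$$15N^3S\le15\cdot3^9\cdot3^{25\Delta}\le2^{40\Delta+20}.\qquad∎$$

**Corollary 1.** *The bounds (1) hold. Moreover, for fixed $k$, the capacity adjustment in Theorem 1(a) has optimal order in $n$, even if any integral UEIP of the adjusted network is accepted.*

*Proof.* The upper bound in (1) is Theorem 1(b). The lower bound is trivial for $n<2^{20}$. For larger $n$, apply Theorem 2 with $\Delta=\lfloor(\log_2n-20)/40\rfloor$ to obtain $\Delta^*(k,n)\ge\Delta+1$.

For the second claim, take the network of Theorem 2 with $\Delta=2\delta$, and give its buses capacity $U-\delta$. Arc-by-arc adjustments of at most $\delta$ produce capacities in $[U-\Delta,U]$. An integral UEIP for such capacities would be an integral $\Delta$-UEIP for capacity $U$, and none exists. ∎

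## 5 Conclusion

This paper measures how closely whole passengers can realize an equilibrium with implicit priority. With fixed costs, fallback routes, and a bounded number of transfers, the worst-case margin is of order $\log n$, where $n$ is the largest number of stops on a line. The upper bound supports the use of Feng et al.'s continuous NCP in large networks: each of its solutions is close to an exact integral equilibrium for slightly adjusted capacities, and the error does not accumulate across lines or classes. The lower bound shows that no fixed number of places suffices in all networks, even without transfers.

Several questions remain. The networks of Theorem 2 are extremely long, so the theorem settles the growth rate and says little about lines of realistic length. The constants in (1) are far apart, and we have not determined the optimal dependence on $k$. Finally, the rounding algorithm starts from a continuous equilibrium and does not make that equilibrium easier to compute.

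## Appendix A: Proof of Proposition 1

We follow the truncation idea of Feng et al., using the fallback routes to bound generalized costs. Put $v_A=0$ on priority arcs leading to infinite capacity. Let $\mathcal X$ be the polytope of nonnegative flows that meet all demands. Choose $V>0$ larger than every difference of route costs on $\mathcal X$, and restrict each remaining $v_A$ to $[0,V]$.

A variational inequality with a continuous map on a nonempty compact convex subset of Euclidean space has a solution (Hartman and Stampacchia, 1966). Apply this to $(f,v)\mapsto(\tilde c,q)$ on the product of $\mathcal X$ and these intervals. At a solution, used routes have minimum generalized cost, and

$$v_A<V\ \Rightarrow\ q_A\ge0,\qquad v_A>0\ \Rightarrow\ q_A\le0.$$

A route through an arc with $v_A=V$ has a higher generalized cost than the fallback, so such an arc is empty. Suppose some arc entering a departure event has $q_A<0$, and take the first such arc in priority order. It carries positive flow and has $v_A=V$, a contradiction. Hence $q\ge0$, and (2) follows. ∎

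## Appendix B: Proof of Lemma 3

Put $\Phi=2M-3t+|t|$. We show by induction that $\Phi\ge2h+4$. For $h=0$, we have $M=3\max\{t,0\}$, so $\Phi=4|t|\ge4$.

For $h\ge1$, split $I$ into three blocks by the first digit. Let $t_j,M_j,\Phi_j$ be the corresponding quantities for block $j$, with indices modulo 3. Each $t_j$ is a sum of an odd number of odd integers, and so is odd.

Block $j$ comes first in $\pi_j$. It follows block $j-1$ in $\pi_{j-1}$, and follows both other blocks in $\pi_{j+1}$. Choosing three prefixes that end in block $j$ gives $M\ge M_j+2t_{j-1}+t_{j+1}$. Therefore

$$\Phi\ge\Phi_j+\kappa_j,\qquad \kappa_j=t_{j-1}-t_{j+1}+|t|-|t_j|.$$

Choose $j$ according to the following exhaustive cases.

| Case | Choice of $j$ | $\kappa_j$ |
|---|---|---|
| $t>0$, at least two positive blocks | $t_{j-1},t_j>0$ | $2t_{j-1}$ |
| $t>0$, one positive block | $t_{j-1}>0$ | $2(t-t_{j+1})$ |
| $t<0$, at least two negative blocks | $t_j,t_{j+1}<0$ | $-2t_{j+1}$ |
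| $t<0$, one negative block | $t_{j+1}<0$ | $2(t_{j-1}-t)$ |

In each case $\kappa_j\ge2$. The induction hypothesis gives $\Phi_j\ge2h+2$, and hence $\Phi\ge2h+4$. ∎
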